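# Synchronized Inverter Switching Convexifies AC Overvoltage Control under Time-Averaged Limits and Moderate Loading

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper studies the cheapest way for photovoltaic (PV) inverters to remove overvoltages when upper voltage limits apply to averages over a time window. The network is balanced and shunt-free, has constant-power loads, and obeys the exact AC equations at every instant. The cost is a sum of possibly nonconvex inverter costs, with no loss term.

Every voltage magnitude is shown to be a monotone *submodular* function of the setpoints on two classes of networks. The first consists of radial feeders of any size, under either curtailment or reactive control, whose linearized voltage-deviation bound is at most $c/20$. Here $c$ is the smallest ratio of line resistance (respectively, reactance) to impedance magnitude. The second consists of lightly loaded, possibly meshed, networks that meet an explicit impedance condition.

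On these networks, synchronized switching makes the averaged voltages convex in the duty cycles. Up to the setpoint resolution, it is optimal among all time-varying policies. A controller driven by voltage measurements then attains an average cost no larger than the global optimum of the nonconvex steady-state optimal power flow (OPF) problem, up to explicit errors in cost and voltage. In contrast, with strictly decreasing costs, the semidefinite relaxation is inexact on the first class whenever curtailment is needed. On the second class, the steady-state problem has no fully polynomial approximation scheme unless P = NP.

**Index Terms**—Distribution systems, photovoltaic inverter control, nonconvex optimal power flow, submodularity, feedback optimization.

## I. Introduction

Overvoltage limits the PV generation that many distribution feeders can host. Inverters can remove it by curtailing real power or absorbing reactive power, and sharing this effort at least cost is an AC optimal power flow (OPF) problem.

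Dall'Anese, Dhople, and Giannakis [1] designed feedback controllers that steer inverters to the solution of a semidefinite programming (SDP) relaxation of this problem. They left open the design of provably convergent controllers for the nonconvex problem itself. Subsequent controllers track solutions of a convex approximation [2] or Karush–Kuhn–Tucker trajectories [3]. Global optimality of local solutions has been proved under conditions that also make a relaxation exact [4]. Standard exactness conditions for radial feeders, however, exclude binding upper voltage limits [5], and these limits are the reason for controlling PV inverters.

Complexity is a further obstacle. The AC OPF problem is NP-hard [6], [7], although model-based approximation schemes exist for bounded treewidth [8]. This paper shows that, for a class of overvoltage problems, the obstacle comes from requiring the inverters to settle at *constant* setpoints. Standards such as EN 50160 assess voltage over ten-minute windows, and an inverter can move many times within a window.

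Time-averaged voltage limits were used in [9], with linearized or relaxed network models. It is also classical that time-sharing removes duality gaps [10], [11]. This alone gives no algorithm, because the nonconvex Lagrangian must still be minimized globally. The new ingredient here is a structural property of the exact AC equations that makes this minimization tractable. The contributions are as follows.

*i)* Voltage magnitudes are submodular in the setpoints on radial feeders under curtailment or reactive control, below a loading threshold that does not depend on the feeder size. A separate sufficient condition covers lightly loaded meshed networks (Theorem 1).

*ii)* On these networks, with separable costs, the time-averaged AC problem reduces to a convex program in duty cycles. The reduction is exact for piecewise-linear costs and box limits, and accurate to the setpoint resolution otherwise (Theorem 2).

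*iii)* The voltage jumps caused by switching form a subgradient of the averaged voltage. This yields a controller with an explicit global performance bound that accounts for inverter dynamics (Theorem 3).

*iv)* The SDP relaxation and the steady-state formulation both fail within the same setting. The former is inexact under curtailment on the radial class (Proposition 1), and the latter is hard to approximate on the meshed class (Theorem 4).

The passage from submodularity to convexity is due to Edmonds [12] and Lovász [13]. Its multi-level form appears in [14], its use for convex envelopes in [15], and its use in online optimization in [16]. In power systems, submodularity has been applied to linearized voltage control [17], and convex hulls have been derived for individual branch equations [18]. A threshold for first-order voltage monotonicity is given in [19]. Theorem 1 concerns second derivatives of the exact solution of an entire network, and appears to be new.

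Section II formulates the problem, and Section III states the structural result. Sections IV and V develop the controller and its implementation. Section VI presents analytical test cases, and Section VII concludes. Proofs are in the Appendix.

## II. Problem Formulation

*Notation.* $(\cdot)^*$ denotes complex conjugation, and $\mathrm j:=\sqrt{-1}$. The product $\circ$, division, and inequalities between vectors are entrywise. The symbols $\partial_a$ and $\partial_{ab}$ denote first and second derivatives with respect to setpoints $u_a$ and $u_b$.

### A. Network and inverter models

*Network.* Consider a balanced network without shunt elements. It has a slack bus $0$ with $V_0=1$, buses $1,\dots,N$, and bus impedance matrix $\mathbf Z$. Voltages and net power injections satisfy

$$\mathbf V=\mathbf 1+\mathbf Z\,(\mathbf s/\mathbf V)^* .\tag{1}$$

*Inverters.* A *channel* $a\in\mathcal A$ is one controllable real power ($e_a=1$) or reactive power ($e_a=\mathrm j$). Its setpoint $u_a$ lies in $[u_a^{\min},u_a^{\max}]$, and $\mathcal B$ denotes the product of these intervals. When a channel is used as a bus index, its bus is meant. With fixed net loads $d_k$,

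$$s_k=-d_k+\sum_{a\text{ at }k}e_au_a .$$

The operating region $\mathcal Y$ is $\mathcal B$, possibly intersected with rating constraints

$$u_a\le\psi(u_b):=\sqrt{S^2-u_b^2}.\tag{2}$$

In (2), $a$ and $b$ are the real and reactive channels of one inverter of rating $S$, and $u_b^{\max}\le0$. Both $\mathbf u^{\min}$ and $\mathbf u^{\max}$ are assumed to lie in $\mathcal Y$.

*Power-flow solution.* Let $\sigma_k:=\max_{\mathcal B}|s_k|$. Suppose that $\sum_m|Z_{km}|\sigma_m\le\zeta<1/4$ for all $k$, and let $\delta$ be the smaller root of $\delta(1-\delta)=\zeta$. The right side of (1) maps the set $\{|V_k-1|\le\delta\ \forall k\}$ into itself, with Lipschitz constant $\zeta/(1-\delta)^2<1$; cf. [20]. Hence (1) has a unique solution $\mathbf V(\mathbf u)$ in this set, and it is smooth in $\mathbf u$. This solution is used throughout.

**Assumption 1.** The inverter outputs $\mathbf y(t)$ are continuous and remain in $\mathcal Y$, and the voltages equal $\mathbf V(\mathbf y(t))$. While a reference $\mathbf u$ is held on $[t',t]$,

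$$|y_a(t)-u_a|\le e^{-(t-t')/\tau}|y_a(t')-u_a| .\qquad\square$$

The first-order inverter model used in the test cases of [1] satisfies this assumption.

### B. Steady-state and time-averaged OPF problems

Let $G(\mathbf u):=\sum_aG_a(u_a)$. Fix $\nu\in\{1,2\}$, and define $f_k(\mathbf u):=|V_k(\mathbf u)|^\nu$ and $f^{\max}:=(V^{\max})^\nu$. The steady-state OPF problem is

$$\text{(P1)}\qquad J_{\rm ss}:=\min_{\mathbf u\in\mathcal Y}\ G(\mathbf u)\quad\text{s.t.}\quad f_k(\mathbf u)\le f^{\max}\ \ \forall k .$$

Its time-averaged counterpart ranges over all measurable $\mathbf y:[0,T]\to\mathcal Y$:

$$\text{(P2)}\qquad J_{\rm av}:=\inf\ \frac1T\int_0^TG(\mathbf y)\,dt\quad\text{s.t.}\quad\frac1T\int_0^Tf_k(\mathbf y)\,dt\le f^{\max}\ \ \forall k .$$

The choice $\nu=1$ limits the mean voltage magnitude, and $\nu=2$ limits its root mean square. Loads, inverter limits, and (1) hold at every instant. Constant trajectories are admissible in (P2), so $J_{\rm av}\le J_{\rm ss}$.

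**Assumption 2.** Each $G_a$ is $L$-Lipschitz, with $L>0$. There is $\mu>0$ such that $f_k(\mathbf u^{\min})\le f^{\max}-\mu$ for all $k$. $\square$

## III. Submodularity of AC Voltages

The network is said to have *property (S)* if

$$\partial_af_k\ge0\quad\text{and}\quad\partial_{ab}f_k\le0\quad\text{on }\mathcal B,\qquad\text{for all }k,a,b,\text{ including }a=b .$$

Thus, the voltage rise caused by one inverter does not grow when another inverter injects more. This is an entrywise condition on the Hessian, and it does not follow from concavity.

For a radial feeder, let $z_l\neq0$ be the line impedances, with nonnegative real and imaginary parts. Let $D_k$ be the sum of $|z_l|$ along the path from $0$ to $k$, and let $k\wedge m$ be the last bus shared by the paths to $k$ and $m$.

For a general network, put $\bar z:=\max|Z_{km}|$, $\bar\sigma:=\sum_k\sigma_k$, and $\tilde Z_{ka}:=Z_{ka}e_a^*$. Define

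$$C_{kab}:=\Re\{\tilde Z_{ka}\tilde Z_{ab}^*+\tilde Z_{kb}\tilde Z_{ba}^*\}-\Im\tilde Z_{ka}\,\Im\tilde Z_{kb}-(\nu-1)\,\Re\tilde Z_{ka}\,\Re\tilde Z_{kb}.$$

**Theorem 1.** Property (S) holds in each of the following cases.

*(a)* The feeder is radial, $\nu=1$, all channels have the same direction $e$, $c:=\min_l\Re\{z_l^*e\}/|z_l|$ is positive, and

$$\zeta:=\max_k\sum_mD_{k\wedge m}\,\sigma_m\le\frac{c}{20}.\tag{3}$$

*(b)* The network is arbitrary, $\nu\in\{1,2\}$, $\bar z\bar\sigma\le1/20$, and for all $k,a,b$,

$$\Re\tilde Z_{ka}\ge4\bar z^2\bar\sigma,\qquad C_{kab}\ge30\,\bar z^3\bar\sigma .\tag{4}$$

*Proof.* See Appendices A and B. $\square$

The quantity $\zeta$ in (3) bounds the linearized relative voltage deviation. Part (a) allows any number of buses, any tree, unequal resistance-to-reactance ratios, and reverse flows. Under curtailment it permits $\zeta=5\%$ on resistive feeders, and $\zeta=3.5\%$ if no line has more reactance than resistance.

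Part (b) applies at sufficiently light loading whenever all $\Re\tilde Z_{ka}$ and $C_{kab}$ are positive. One example is joint real and reactive control, with $\nu=1$, on a radial feeder that has one line at bus $0$ and a uniform impedance angle $\varphi\in(0,\pi/2)$. For channels of different types, $C_{kab}=D_{k\wedge a}D_{k\wedge b}\sin\varphi\cos\varphi$. For channels of the same type, positivity follows from $\min\{D_{k\wedge a},D_{k\wedge b}\}\le D_{a\wedge b}$.

*Remark (lower limits).* Under (S), a lower voltage limit that holds at $\mathbf u^{\min}$ holds at every instant of every trajectory. Lower limits that fail at $\mathbf u^{\min}$ are not treated here.

## IV. Feedback Controller

### A. Primer on the Lovász extension

Partition the interval of each channel into finitely many *steps*. For each constraint (2), include in the grid of $b$ the preimages under $\psi$ of the grid points of $a$, whenever they lie in the range of $b$. Rounding down to the grid then maps $\mathcal Y$ into $\mathcal Y$.

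Index all steps by $r=1,\dots,n$, and let $h_r$ be their lengths. Let $R:=\sum_rh_r$, and let $\bar h$ be the sum over channels of the longest step of each channel. For a grid point $\mathbf u$, set $\chi_r(\mathbf u)=1$ if its channel is at or above the top of step $r$, and $\chi_r(\mathbf u)=0$ otherwise.

A step *requires* the lower steps of its own channel. A real-power step also requires the reactive steps that (2) forces. The admissible duty cycles form the polytope

$$\mathcal X:=\{\mathbf x\in[0,1]^n:\ x_r\le x_{r'}\text{ whenever }r\text{ requires }r'\}.$$

Given $\mathbf x\in\mathcal X$, sort the steps so that $x_{r_1}\ge\dots\ge x_{r_n}$, placing required steps first in ties. Taking the steps in this order gives a *staircase*

$$\mathbf u^{\min}=\mathbf u^0\le\mathbf u^1\le\dots\le\mathbf u^n=\mathbf u^{\max}$$

in $\mathcal Y$. The *synchronized schedule* spends the fraction $p_i:=x_{r_i}-x_{r_{i+1}}$ of the window at $\mathbf u^i$, where $x_{r_0}:=1$ and $x_{r_{n+1}}:=0$. This is pulse-width modulation with one carrier shared by all inverters.

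For any function $f$, let $\Delta_{r_i}f:=f(\mathbf u^i)-f(\mathbf u^{i-1})$. The average of $f$ over the schedule is its Lovász extension,

$$\hat f(\mathbf x):=\sum_{i=0}^np_if(\mathbf u^i)=f(\mathbf u^{\min})+\sum_rx_r\,\Delta_rf .\tag{5}$$

Since $G$ is separable, the slopes $g_r:=\Delta_rG/h_r$ do not depend on the order, and $\hat G$ is affine. Consider

$$\text{(P3)}\qquad J_{\rm sync}:=\min_{\mathbf x\in\mathcal X}\ \hat G(\mathbf x)\quad\text{s.t.}\quad\hat f_k(\mathbf x)\le f^{\max}\ \ \forall k .$$

**Theorem 2.** Under (S) and Assumption 2, the following statements hold.

*(i)* Each $\hat f_k$ is convex and piecewise linear on $\mathcal X$. The jumps $(\Delta_rf_k)_r$ along a staircase of $\mathbf x$ form a subgradient at $\mathbf x$.

*(ii)* $J_{\rm av}\le J_{\rm sync}\le J_{\rm av}+L\bar h$.

*(iii)* If $\mathcal Y=\mathcal B$ and each $G_a$ is concave (for example, affine) on each step, then $J_{\rm sync}=J_{\rm av}\le J_{\rm ss}$.

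*(iv)* Let $\mathcal Y=\mathcal B$, with one step per channel and $x_a=(u_a-u_a^{\min})/h_a$. The convex hull of $\{(\mathbf u,\mathbf t):\mathbf u\in\mathcal B,\ t_k\ge f_k(\mathbf u)\ \forall k\}$ is the polyhedron $\{(\mathbf u,\mathbf t):\mathbf u\in\mathcal B,\ t_k\ge\hat f_k(\mathbf x)\ \forall k\}$.

*Proof.* See Appendix C. $\square$

In case (iii), (P3) is a convex relaxation of (P1) in which every feasible point is realized by a schedule of true AC operating points.

### B. Controller synthesis

Let $K$ bound all $\partial_af_k$ on $\mathcal B$. Choose $M\ge2LR/\mu$, and set $\Gamma:=L+MK$. Choose a minimum dwell time $t_d>0$ with $(n+1)t_d\le T$. Starting from any $\mathbf x[1]\in\mathcal X$, the controller performs the following steps in window $w=1,2,\dots$

**[S1]** Apply the staircase of $\mathbf x[w]$ in increasing order, holding the reference $\mathbf u^i$ for a time $t_d+(T-(n+1)t_d)p_i$.

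**[S2]** At the end of each hold, every bus samples $|V_k|^\nu$. Denote the samples by $\tilde f_{k,i}$. Select a bus $k$ that maximizes $\sum_ip_i\tilde f_{k,i}$.

**[S3]** If this maximum is at most $f^{\max}$, set $\boldsymbol\lambda=\mathbf 0$. Otherwise, set the prices

$$\lambda_{r_i}=M\,\mathrm{proj}_{[0,K]}\!\left(\frac{\tilde f_{k,i}-\tilde f_{k,i-1}}{h_{r_i}}\right).$$

**[S4]** Projecting in the norm $\|\mathbf x\|_h^2:=\sum_rh_rx_r^2$, update

$$\mathbf x[w+1]=\mathrm{proj}_{\mathcal X}\!\left(\mathbf x[w]-\frac{\mathbf g+\boldsymbol\lambda}{\Gamma\sqrt w}\right).$$

Let $J[w]$ be the average of $G(\mathbf y(t))$ over window $w$. Let $E[w]\ge0$ be the largest amount by which an average of $f_k(\mathbf y(t))$ over that window exceeds $f^{\max}$. Both refer to the actual outputs, including transients.

**Theorem 3.** Suppose that (S) and Assumptions 1–2 hold. For $W\ge1$, define

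$$\epsilon_W:=J_{\rm sync}-J_{\rm av}+\Gamma R\left[\frac{3}{2\sqrt W}+\frac{(n+1)t_d+2\tau}{T}+2(n+1)e^{-t_d/\tau}\right].\tag{6}$$

For every initial condition,

$$\frac1W\sum_{w=1}^WJ[w]\le J_{\rm av}+\epsilon_W\le J_{\rm ss}+\epsilon_W,\qquad\frac1W\sum_{w=1}^WE[w]\le\frac{2\epsilon_W}{M}.$$

*Proof.* See Appendix D. $\square$

Any accuracy $\epsilon$ is therefore reached with $n$, $W$, and $T/\tau$ polynomial in $|\mathcal A|$ and $\Gamma R/\epsilon$. The number of windows is $O(1+\Gamma^2R^2/\epsilon^2)$, with no further dependence on network size. For fixed $T/\tau$, the last two terms of (6) remain as an error floor.

*Remark (discrete devices).* For on/off or stepped inverters, take their admissible levels as the grid. The proof of Theorem 2(ii) shows that (P3) is then optimal among all schedules that use those levels.

*Remark (losses).* A loss term cannot be added in general. With on/off inverters and one load at the end of a line, zero average loss is attainable exactly when a subset of the inverters matches the load. This is the subset-sum problem.

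## V. Distributed Implementation of the Controller

The polytope $\mathcal X$ is a product over inverters. Step [S4] is therefore local, and cost functions need not be transmitted. Once per window, each inverter sends its duty cycles to the operator and receives switching instants and prices. The operator sorts the duty cycles and reads the voltage meters. It needs $K$, $M$, and the step data, but no impedances or loads.

Step [S1] briefly visits every level of the staircase in order to measure the jumps. An operator that has a network model can instead compute the values $f_k(\mathbf u^i)$ from $n+1$ power flows and set $t_d=0$. The proof of Theorem 3 then applies with no sampling error, and the bracket in (6) becomes $3/(2\sqrt W)+2\tau/T$.

## VI. Analytical Test Cases

The first case concerns the relaxation used in [1], here with no network cost.

**Proposition 1.** Consider Theorem 1(a) with $e=1$, Assumption 2, and strictly decreasing $G_a$. Suppose that $\mathbf u^{\max}$ violates an upper limit. Then the SDP relaxation of (P1) has value strictly below $J_{\rm ss}$, so its optimal setpoints cause an overvoltage. This remains true if lower limits that hold strictly at $\mathbf u^{\min}$ are added.

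*Proof.* See Appendix E. $\square$

The second case shows that no controller with constant limiting setpoints can offer a polynomial guarantee like that of Theorem 3 on all networks covered by Theorem 1, unless P = NP.

**Theorem 4.** Consider resistive meshed networks under curtailment, with $G$ equal to the total curtailed power, that satisfy Assumption 2 and the hypotheses of Theorem 1(b) for both values of $\nu$. Unless P = NP, no algorithm that runs in time polynomial in the input length and $1/\epsilon$ always returns $\mathbf u\in\mathcal Y$ with

$$G(\mathbf u)\le J_{\rm ss}+\epsilon,\qquad\max_k|V_k(\mathbf u)|\le V^{\max}+\epsilon .$$

This holds even when $L$, $K$, $R$, and $1/\mu$ are polynomially bounded in $N$.

*Proof.* See Appendix F. $\square$

The third case is a single line that satisfies (3), with $G$ equal to the curtailed power. Let $V^{\max}$ lie strictly between the voltages at zero and full output. By (12) below, $|V|$ is strictly concave in the output. Switching between the two extremes thus gives a lower mean voltage than a constant output with the same mean. Hence $J_{\rm av}<J_{\rm ss}$.

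The last case shows that the linear dependence on $c$ in (3) cannot be improved. Feed a line $z$ at voltage magnitude $U$, inject real power $P$ at its far end, and let $V$ be the magnitude there. With $\omega:=|z|P/V^2$, the relation $U^2=V^2-2c|z|P+|z|^2P^2/V^2$ gives

$$\frac{\partial V}{\partial P}=\frac{|z|(c-\omega)}{V(1-\omega^2)} .$$

For $0<\omega<c$, this increases with $U$ when $2\omega/(c-\omega)>1+4\omega^2/(1-\omega^2)$. That inequality holds for any fixed $\omega/c\in(1/3,1)$ once $c$ is small, and then $V=1+O(c^2)$ at $U=1$.

Now insert a short line $\varepsilon z$ upstream, with a second inverter at the junction. The mixed derivative of $V$ equals $\varepsilon c|z|\,\partial^2V/\partial U\partial P+O(\varepsilon^2)$, which is positive for small $\varepsilon$. The constant $1/20$ therefore cannot be replaced by any number above $1/3$.

## VII. Concluding Remarks and Future Work

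Under the loading conditions of Theorem 1, AC voltages are submodular in the inverter setpoints. With separable costs and time-averaged upper limits, this turns a nonconvex OPF problem into a convex one that a measurement-based controller can solve.

The result answers the question left in [1] only in this setting. Root-mean-square averaging, joint real and reactive control, and meshed networks are covered only under the lighter, network-dependent loading in (4). The hardness result concerns meshed networks; for radial feeders, see the approximation scheme in [8]. Switching can raise line losses and cause flicker, and neither is priced here. Sharper thresholds and unbalanced feeders remain open.

## Appendix

### A. Proof of Theorem 1(a)

Line $l$ joins bus $l$ to its parent $l^-$. Write $l\preceq k$ if $l$ lies on the path from $0$ to $k$, and set $\rho_l:=|z_l|$. All $z_l$ lie in the first quadrant within angle $\arccos c$ of $e$. Hence $\Re\{z_l^*z_m\}\ge c\rho_l\rho_m$.

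Let $v_l:=|V_l|^2$, let $S_l$ be the power sent from bus $l$ into line $l$, and let $\ell_l$ be the squared line current. The branch flow equations [21] are the case $\boldsymbol\eta=\mathbf 0$ of

$$S_l=\sum_{m\succeq l}s_m-\sum_{m\succ l}z_m\ell_m,\qquad v_l-v_{l^-}=2\Re\{z_l^*S_l\}-\rho_l^2\ell_l,\qquad\ell_l=\frac{|S_l|^2}{v_l}+\eta_l .\tag{7}$$

By (3), $0.947\le|V_k|\le1.053$. Put $\phi_l:=0.947^{-2}\sum_{m\succeq l}\sigma_m$ and $\theta:=0.0558\,c$. Kirchhoff's current law gives $|S_l|/v_l\le\phi_l$ and $\ell_l/v_l\le\phi_l^2$. Exchanging sums, and using that $\phi$ does not increase downstream, gives

$$\phi_kD_k\le\sum_{l\preceq k}\rho_l\phi_l\le\theta,\qquad\sum_{m\succeq l}\rho_m\phi_m^2\le\theta\phi_l .\tag{8}$$

Linearize (7) at $\boldsymbol\eta=\mathbf 0$, and denote variations by dots. The variations $\dot s_l$ and $\dot\eta_l$ are called *sources*. The last equation of (7) gives

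$$|\dot\ell_l-\dot\eta_l|\le2\phi_l|\dot S_l|+\phi_l^2|\dot v_l| .\tag{9}$$

Define $q_l:=\dot S_l-S_l\dot v_l/v_l$.

*Step 1: a subtree without sources.* Suppose that no $m\succeq l$ carries a source. The equations of this subtree form a square real-linear system driven only by $\omega:=\dot v_{l^-}$. Let $\Lambda$ be the least constant such that $|\dot\ell_m|\le\Lambda\phi_m^2$ on the subtree. By (7) and (8),

$$|\dot S_m|\le\Lambda\theta\phi_m,\qquad|\dot v_m-\omega|\le3\Lambda\theta^2 .$$

Then (9) gives $\Lambda\le|\omega|+(2\theta+3\theta^2)\Lambda$, so $\Lambda\le1.14|\omega|$. The system is therefore nonsingular, and its solution is a fixed vector times the real number $\omega$. For $m\succeq l$,

$$|\dot v_m-\omega|\le0.011|\omega|,\qquad|q_m|\le1.075\,\phi_m|\omega|,\qquad\sum_{m\succeq l}\rho_m|\dot\ell_m|\le1.14\,\theta\phi_l|\omega| .\tag{10}$$

Applying this to the lines at bus $0$ shows that the full linearization is nonsingular.

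*Step 2: one source.* Fix a bus $i$, and consider either an *injection source* $\dot s_i=e$ or a *loss source* $\dot\eta_i=1/\rho_i$. Let $Q:=\sum_l\rho_l|\dot\ell_l-\dot\eta_l|$.

For $l\preceq i$, equation (7) gives $|\dot S_l|\le1+Q$. It also shows that $\dot v_l-\dot v_{l^-}$ is within $2\rho_lQ$ of

- $2\Re\{z_l^*e\}$, for an injection source;
- $-2\Re\{z_l^*z_i\}/\rho_i$, for a loss source and $l\prec i$;
- $-\rho_i$, for a loss source and $l=i$.

In particular, $|\dot v_l|\le2(1+Q)D_l$ on the path to $i$.

By (8) and (9), a line $l$ on this path contributes at most $2(1+Q)(1+\theta)\rho_l\phi_l$ to $Q$. The remaining lines form subtrees without sources that hang from the path. Their top lines satisfy $\sum\phi_lD_{l^-}\le\theta$ by (3). By (10), these subtrees together contribute at most $2.28\,\theta^2(1+Q)$. Hence

$$Q\le(1+Q)(2\theta+4.28\,\theta^2)\le(1+Q)\,c/8,$$

and so $Q\le c/7$. Three consequences follow.

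(A) For channel $a$ and $l\preceq a$,
$$\tfrac{12}7c\rho_l\le\partial_av_l-\partial_av_{l^-}\le\tfrac{16}7\rho_l .$$
By (10), $\partial_av_k\ge0.989\,\partial_av_{k\wedge a}\ge0$ for every $k$. This proves monotonicity.

(B) Let $B_{kl}:=-\partial v_k/\partial\eta_l$. The loss-source estimates and (10) give $0\le B_{kl}\le2.32\,\rho_lD_{k\wedge l}$. If $l\preceq k$, then $B_{kl}>0$. Otherwise, $B_{kl}\ge1.69\,c\rho_lD_{k\wedge l}$.

(C) Let $q_l^a$ denote $q_l$ for the injection source of channel $a$. Then $|q_l^a-e|\le1/7$ for $l\preceq a$. Indeed,
$$q_l^a-e=-\sum_{m\succ l}z_m\dot\ell_m-S_l\dot v_l/v_l .$$
The last term has modulus at most $2(1+Q)\sum_{m\preceq l}\rho_m\phi_m$. This does not exceed the bounds used above for the lines $m\preceq l$, and those lines do not occur in the first sum. The total is thus at most $(1+Q)c/8\le1/7$.

*Step 3: second derivatives.* Differentiate (7) with respect to $u_a$ and $u_b$. The second derivatives solve the linearized system with $\dot{\mathbf s}=\mathbf 0$, and with $\dot\eta_l$ equal to the Hessian of $|S_l|^2/v_l$ applied to the two first variations. That Hessian equals $(2/v_l)\Re\{(q_l^a)^*q_l^b\}$. Consequently,

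$$\partial_{ab}v_k=-\sum_l\frac{2B_{kl}}{v_l}\,\Re\{(q_l^a)^*q_l^b\}.\tag{11}$$

Let $m:=a\wedge b$, and write $\omega_l^a:=\partial_av_l$. There are three kinds of lines.

- If $l$ is on both paths, (C) gives $\Re\{(q_l^a)^*q_l^b\}\ge1-\frac27-\frac1{49}=\frac{34}{49}$.
- If $l$ is on neither path, Step 1 and (A) show that $q_l^a$ and $q_l^b$ are nonnegative multiples of one complex number. The term in (11) is nonpositive.
- If $m\prec l\preceq a$, then $|q_l^a|\le8/7$, $|q_l^b|\le1.075\,\phi_l\omega_m^b$, and $B_{kl}\le2.32\,\rho_lD_{k\wedge a}$. The lines $m\prec l\preceq b$ are symmetric.

Put $\bar v:=1.053^2$, so that $1\le\bar v/v_l\le1.237$. Note that

$$2\cdot1.237\cdot2.32\cdot\tfrac87\cdot1.075\,\theta\le0.4\,c,\qquad2|V_k|\,\partial_{ab}|V_k|=\partial_{ab}v_k-\frac{\omega_k^a\omega_k^b}{2v_k}.$$

Using (8), it follows that

$$2\bar v|V_k|\,\partial_{ab}|V_k|\le0.4c\,(D_{k\wedge a}\omega_m^b+D_{k\wedge b}\omega_m^a)-\tfrac12\omega_k^a\omega_k^b-\tfrac{68}{49}\sum_{l\preceq m}B_{kl}.\tag{12}$$

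When $a=b$, there are no lines of the third kind, and the first term can be omitted.

*Step 4: the sign of (12).* Let $o:=k\wedge m$. By (A), $\omega_o^a,\omega_o^b\ge\frac{12}7cD_o$, which implies

$$0.489\,\omega_o^a\omega_o^b\ge0.4c\,D_o(\omega_o^a+\omega_o^b).\tag{13}$$

Suppose first that $k\wedge a\succ m$. Then $k\wedge b=o=m$, and (A) gives

$$\tfrac12\omega_k^a\omega_k^b\ge0.489\,\omega_m^b\left(\omega_m^a+\tfrac{12}7c\,(D_{k\wedge a}-D_m)\right).$$

By (13), this dominates the positive term of (12). The case $k\wedge b\succ m$ is symmetric.

Otherwise, $k\wedge a=k\wedge b=o$. Then (A) gives $\frac12\omega_k^a\omega_k^b\ge0.489\,\omega_o^a\omega_o^b$ and $\omega_m^a\le\omega_o^a+\frac{16}7(D_m-D_o)$, and likewise for $b$. By (13), the first two terms of (12) sum to at most $1.83\,cD_o(D_m-D_o)$. By (B), the lines $o\prec l\preceq m$ make the last term at most $-2.34\,cD_o(D_m-D_o)$.

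Thus $\partial_{ab}|V_k|\le0$ in every case.

### B. Proof of Theorem 1(b)

Take $\zeta=\bar z\bar\sigma$ in Section II-A, so that $\delta\le1.06\,\zeta$. Let $\mathcal R$ be the real-linear map that sends $\boldsymbol\xi$ to the solution $\boldsymbol\pi$ of

$$\pi_k=\sum_m\frac{Z_{km}}{V_kV_m^*}(\xi_m-s_m\pi_m)^* .$$

Put $\kappa:=((1-\delta)^2-\zeta)^{-1}=(1-\delta-2\zeta)^{-1}\le1+3.62\,\zeta$. Since $|1/(V_kV_m^*)-1|\le(1-\delta)^{-2}-1$, the map is well defined and

$$\|\mathcal R\boldsymbol\xi\|_\infty\le\kappa\bar z\|\boldsymbol\xi\|_1,\qquad\|\mathcal R\boldsymbol\xi-\mathbf Z\boldsymbol\xi^*\|_\infty\le(\kappa-1)\bar z\|\boldsymbol\xi\|_1 .\tag{14}$$

Let $\boldsymbol\pi^a:=\partial_a\mathbf V/\mathbf V$ and $\boldsymbol\pi^{ab}:=\partial_{ab}\mathbf V/\mathbf V$, and let $\mathbf 1_a$ be the unit vector at the bus of $a$. Differentiating (1) gives

$$\boldsymbol\pi^a=\mathcal R(e_a\mathbf 1_a),\qquad\boldsymbol\pi^{ab}=\mathcal R\left(-e_a\pi_a^b\mathbf 1_a-e_b\pi_b^a\mathbf 1_b+2\,\mathbf s\circ\boldsymbol\pi^a\circ\boldsymbol\pi^b\right).$$

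From $f_k=\exp(\nu\Re\ln V_k)$,

$$\frac{\partial_af_k}{\nu f_k}=\Re\pi_k^a,\qquad\frac{\partial_{ab}f_k}{\nu f_k}=\Re\pi_k^{ab}+\Im\pi_k^a\,\Im\pi_k^b+(\nu-1)\,\Re\pi_k^a\,\Re\pi_k^b .$$

By (14), the first expression is within $(\kappa-1)\bar z\le4\bar z\zeta$ of $\Re\tilde Z_{ka}$. The second is within $[3(\kappa^2-1)+2\kappa^3\zeta]\bar z^2\le30\bar z^2\zeta$ of $-C_{kab}$. Property (S) follows from (4).

### C. Proof of Theorem 2

The first step is Edmonds' greedy inequality [12]. Fix a staircase and a grid point $\mathbf u\in\mathcal Y$, and consider the points $\min\{\mathbf u,\mathbf u^i\}$ for $i=0,\dots,n$. They run from $\mathbf u^{\min}$ to $\mathbf u$.

If $\chi_{r_i}(\mathbf u)=0$, points $i-1$ and $i$ coincide. Otherwise they differ by step $r_i$, taken with the other coordinates no higher than in $\mathbf u^{i-1}$. By (S), $f_k$ then rises by at least $\Delta_{r_i}f_k$. Summing gives

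$$f_k(\mathbf u)\ge f_k(\mathbf u^{\min})+\sum_r\chi_r(\mathbf u)\,\Delta_rf_k .\tag{15}$$

*Claim (i).* Use a staircase of $\mathbf x$ in (15), and average over the schedule of $\mathbf x'$. By (5),

$$\hat f_k(\mathbf x')\ge\hat f_k(\mathbf x)+\sum_r(x'_r-x_r)\Delta_rf_k .$$

Hence $\hat f_k$ is the maximum of finitely many affine functions, with the stated subgradients.

*Claim (ii).* Feasible synchronized schedules are feasible for (P2), so $J_{\rm av}\le J_{\rm sync}$. Conversely, round a feasible trajectory of (P2) down to the grid. No voltage increases, and the cost increases by at most $L\bar h$.

Let $\mathbf x\in\mathcal X$ be the time average of $\boldsymbol\chi$ along the rounded trajectory. Its cost is $\hat G(\mathbf x)$. Averaging (15), with a staircase of $\mathbf x$, gives $\hat f_k(\mathbf x)\le f^{\max}$ for all $k$ simultaneously.

*Claim (iii).* Instead, round each coordinate independently to one of its two neighboring grid points, preserving its mean. Each $f_k$ is concave in each coordinate by (S), and $G_a$ is concave on each step. Jensen's inequality, applied one coordinate at a time, shows that neither the expected cost nor any expected $f_k$ increases. The argument for (ii) now applies without the loss $L\bar h$.

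*Claim (iv).* The same rounding and (15) give $f_k(\mathbf u)\ge\hat f_k(\mathbf x)$, so the polyhedron contains the hull. Conversely, $(\mathbf u,(\hat f_k(\mathbf x))_k)$ is the convex combination, with weights $p_i$, of the points $(\mathbf u^i,(f_k(\mathbf u^i))_k)$.

### D. Proof of Theorem 3

Define

$$F(\mathbf x):=\hat G(\mathbf x)+M\max\{0,\ \max_k\hat f_k(\mathbf x)-f^{\max}\}.$$

Let $\mathbf x^{\rm opt}$ solve (P3), so that $F(\mathbf x^{\rm opt})=J_{\rm sync}$.

*Sampling error.* By Assumption 1, $|\tilde f_{k,i}-f_k(\mathbf u^i)|\le\epsilon_s:=KRe^{-t_d/\tau}$. The term of the maximum selected in [S2]–[S3] is therefore within $2\epsilon_s$ of the largest term. Each measured jump has error at most $2\epsilon_s$. Projection does not enlarge this error, because the true jump lies in $[0,Kh_r]$. Theorem 2(i) gives

$$F(\mathbf x[w])-J_{\rm sync}\le\langle\mathbf g+\boldsymbol\lambda,\ \mathbf x[w]-\mathbf x^{\rm opt}\rangle_h+2(n+1)M\epsilon_s .$$

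*Descent.* The following is the standard argument of [22]. Put $\alpha_w:=1/(\Gamma\sqrt w)$ and $\Phi_w:=\|\mathbf x[w]-\mathbf x^{\rm opt}\|_h^2\le R$. Projection is nonexpansive, and $\|\mathbf g+\boldsymbol\lambda\|_h^2\le\Gamma^2R$. Hence the inner product is at most

$$\frac{\Phi_w-\Phi_{w+1}}{2\alpha_w}+\frac{\alpha_w\Gamma^2R}{2}.$$

The sum of these bounds over $w\le W$ is at most $R/(2\alpha_W)+\Gamma R\sqrt W=\frac32\Gamma R\sqrt W$.

*Actual outputs.* The minimum dwell time reallocates a fraction $(n+1)t_d/T$ of the window. Over $\mathcal B$, the functions $G$ and $f_k$ vary by at most $LR$ and $KR$.

In each window, the initial tracking error of a channel and the sum of its subsequent reference jumps are each at most its range. Assumption 1 thus gives $\int\|\mathbf y-\mathbf u\|_1dt\le2\tau R$. Consequently,

$$J[w]+ME[w]\le F(\mathbf x[w])+\Gamma R\,\frac{(n+1)t_d+2\tau}{T}.$$

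Combining the three estimates yields

$$\frac1W\sum_{w=1}^W\left(J[w]+ME[w]\right)\le J_{\rm av}+\epsilon_W ,\tag{16}$$

which proves the cost bound.

*Voltage bound.* Time-share the trajectory of window $w$ with $\mathbf u^{\min}$, giving the latter the weight $E[w]/(\mu+E[w])$. The result is feasible for (P2), so

$$J_{\rm av}\le J[w]+LR\,E[w]/\mu\le J[w]+ME[w]/2 .$$

Substituting into (16) completes the proof.

### E. Proof of Proposition 1

Take an optimal $\mathbf u$ for (P1). Since $\mathbf u^{\max}$ is infeasible, some $u_a<u_a^{\max}$. The linearization of (7) is nonsingular, so (7) remains solvable when $\eta_l$ is made slightly positive on the lines at bus $0$. By (B), every $v_k$ then decreases strictly.

Now increase $u_a$ by an amount small enough to preserve the upper limits. The cost falls strictly. Any lower limits remain satisfied by continuity, since they hold strictly at $\mathbf u$.

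The resulting point satisfies the first two equations of (7) and $\ell_lv_l\ge|S_l|^2$. On a tree, every such point corresponds to a feasible point of the SDP relaxation with the same injections and squared voltages [23].

### F. Proof of Theorem 4

The reduction is from exact cover by 3-sets, which is NP-complete [24]. Let $\mathbf A$ be the incidence matrix of $3q$ elements and $p>q$ sets, and put $N:=3q+p$.

*Network.* Create one bus for each element and each set. Define

$$\gamma:=\frac1{8N^3},\qquad\varrho:=500N^2,\qquad\beta:=\frac1{500\varrho^3N},\qquad\vartheta:=\varrho\beta,$$

$$\mathbf Z:=\mathbf 1\mathbf 1^{\mathsf T}+\begin{bmatrix}\mathbf I&\gamma\mathbf A\\ \gamma\mathbf A^{\mathsf T}&\varrho\mathbf I\end{bmatrix}.$$

If $\varrho$ is replaced by $1$ in this matrix, its inverse is within $2\gamma N$ of $\mathbf I-\mathbf 1\mathbf 1^{\mathsf T}/(N+1)$ in spectral norm. That inverse has negative off-diagonal entries and positive row sums, so it is the conductance matrix of a resistive network with bus $0$ removed. Attach a resistor $\varrho-1$ to each set bus and eliminate the junctions. Kron reduction preserves resistive networks [25], and the result has impedance matrix $\mathbf Z$.

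Each element bus has fixed generation $\beta$. Each set bus $a$ has load $\beta$ and PV output $\beta(1-\xi_a)$, where $\xi_a\in[0,1]$. The cost is $\beta\,\mathbf 1^{\mathsf T}\boldsymbol\xi$. The voltage limit is

$$V^{\max}:=1+\beta\,[3q+1-(1+\vartheta)(q+\gamma)]+5N^2\beta^2 .$$

Here $\bar z\le2\varrho$, $\bar\sigma=N\beta$, and all entries of $\mathbf Z$ are at least $1$. Further,

$$C_{kab}\ge Z_{ab}(Z_{ka}+Z_{kb})-Z_{ka}Z_{kb}.$$

The right side equals $Z_{ab}^2$ if $k\in\{a,b\}$, and is at least $2-(1+\gamma)^2>1/2$ otherwise. The hypotheses of Theorem 1(b) therefore hold for both values of $\nu$.

*Voltages.* The solution of (1) is real. With $\zeta=\bar z\bar\sigma$, substituting $1/V=1-(V-1)+(V-1)^2/V$ into (1) gives

$$\|\mathbf V-\mathbf 1-\mathbf Z\mathbf s\|_\infty\le2\zeta^2,\qquad\|\mathbf V-\mathbf 1-\mathbf Z\mathbf s+\mathbf Z(\mathbf s\circ\mathbf Z\mathbf s)\|_\infty\le3\zeta^3 .$$

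Every element entry of $\mathbf Z\mathbf s$ exceeds every set entry by at least $\beta/2$, and $2\zeta^2\le\beta/8$. The highest voltage is thus at an element bus.

Put $\tilde\xi_a:=(\xi_a+\vartheta\xi_a^2)/(1+\vartheta)\le\xi_a$. At an element bus $k$, the quadratic terms that do not contain $\varrho$ total at most $4N^2\beta^2$ in modulus. Since $3\zeta^3\le N^2\beta^2$,

$$\left|V_k-1-\beta\left[3q+1-(1+\vartheta)\left(\mathbf 1^{\mathsf T}\tilde{\boldsymbol\xi}+\gamma(\mathbf A\tilde{\boldsymbol\xi})_k\right)\right]\right|\le5N^2\beta^2 .\tag{17}$$

Evaluating (17) at $\boldsymbol\xi=\mathbf 1$ verifies Assumption 2 with $\mu=\beta/2$. Also, $L=1$, $R=p\beta$, and $K=O(\varrho)$ by (14).

*Reduction.* Suppose that an exact cover exists. By (17), its indicator vector is feasible, so $J_{\rm ss}\le\beta q$. Run the hypothetical algorithm with $\epsilon=\beta^2$, and put $\epsilon':=11N^2\beta$. By (17), its output satisfies

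$$\mathbf 1^{\mathsf T}\boldsymbol\xi\le q+\epsilon',\qquad\mathbf 1^{\mathsf T}\tilde{\boldsymbol\xi}+\gamma(\mathbf A\tilde{\boldsymbol\xi})_k\ge q+\gamma-\epsilon'\quad\text{for every element }k .\tag{18}$$

Averaging over the elements gives $\mathbf 1^{\mathsf T}\tilde{\boldsymbol\xi}\ge q-\epsilon'$. Since $\xi_a-\tilde\xi_a=\vartheta\xi_a(1-\xi_a)/(1+\vartheta)$,

$$\sum_a\xi_a(1-\xi_a)\le4\epsilon'/\vartheta<0.1 .$$

The nearest binary vector is therefore within $0.2$ of $\boldsymbol\xi$ in the $1$-norm, and it selects at most $q$ sets. By (18), $(\mathbf A\boldsymbol\xi)_k\ge1-2\epsilon'/\gamma>1/2$, so these sets cover all $3q$ elements. They form an exact cover.

Rounding the output and checking it thus decides the problem. The instance has polynomial length and $1/\epsilon$ is polynomial in $N$, which completes the proof.
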